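\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}

\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\head}[1]{\medskip\noindent\textbf{\emph{#1}}:}

\begin{document}

\title{Overfitting determines the prediction error of MLP regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One would like to choose the number of hidden units of a multilayer perceptron (MLP) by its error on new data, but only the training error is observed. We prove a general relation between the two. Consider least squares on i.i.d.\ data, with a bounded model of finite entropy integral and noise with exponential moments. Then the prediction error is the derivative, with respect to $\sqrt n$, of $\sqrt n$ times the training error. This holds up to a small relative change of $n$, a factor close to one, a term common to all models and an explicit remainder. The model may be non-convex, non-identifiable and misspecified. For uniformly Lipschitz networks with $D$ bounded weights, and inputs whose law gives polynomial mass to small balls, the remainder is $O(1/n)$ plus a power larger than one of $D\log(n)/n$. We deduce a penalty computed from two training errors. If the error of the best width dominates the remainder, this penalty does asymptotically as well as the best width, along a set of sample sizes of logarithmic density one. We also show that the identity behind the slope heuristics holds for well-specified MLPs with bounded weights, for most sample sizes and most subpolynomial widths, and that it fails for very wide ReLU networks.
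\end{abstract}

\section{Introduction}
An MLP fitted by least squares has a smaller mean square error (MSE) on its training data than on new data, and a penalized criterion has to make up this gap. The gap has two parts. The \emph{overfitting} is the amount by which the network beats the true regression function on the sample. The \emph{prediction error} is the amount by which it loses on new data. In a regular model with $D$ parameters both have mean close to $\sigma^2D/n$, which leads to AIC. An MLP with redundant units is not regular. Fukumizu \cite{Fukumizu} and Hagiwara and Fukumizu \cite{Hagiwara} show that its overfitting can be of order $\log(n)/n$ when the weights are unbounded. For bounded weights, Rynkiewicz \cite{R1,R2} obtains the order $1/n$ and a limit law without assuming Gaussian noise. Watanabe \cite{Watanabe} relates training and prediction errors in a fixed analytic model.

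These results keep the size of the network fixed. At the end of \cite{R1}, Rynkiewicz raises the other case, where the regression function is not an MLP and the width must be chosen from a finite sample. Penalties built on entropy bounds \cite{BBM,Massart,Jiao} then lose constants or logarithms. Sharp penalties require the actual relation between overfitting and prediction error. The slope heuristics of Birg\'e and Massart \cite{BM} rests on their equality, which has been proved mainly for linear models \cite{AM,Saumard,Arlot}. For general models, Boucheron and Massart \cite{Boucheron} show that the overfitting concentrates. Concentration of the prediction error is known under convexity or curvature conditions \cite{Chatterjee,GW}. Hold-out \cite{Massart} controls the network fitted on part of the data, but not the one refitted on all of it, and more data can hurt \cite{Loog}. Recent studies of degrees of freedom \cite{Zhou} and of cross-validation \cite{CV} treat networks by simulation.

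Here we find the relation for models of arbitrary geometry. If $\hat E_n$ is the minimal MSE on $n$ observations, it reads informally
\begin{equation}\label{law}
\mbox{MSE on new data}\ \simeq\ \frac{d\,(\sqrt n\,\hat E_n)}{d\sqrt n}.
\end{equation}
The rigorous form is a non-asymptotic inequality. Its remainder is small when functions with small prediction error are uniformly close to each other, which is what bounded weights provide. The reason for (\ref{law}) is that the normalized empirical process hardly depends on $n$. Hence $\sqrt n$ acts only as the multiplier of the prediction error in a fixed optimization problem.

The tools are classical. We use Lindeberg's method on a smoothed maximum, as in \cite{Invariance,CCK}, and the Gaussian transportation inequality \cite{Talagrand,BG}. Reading an observable from the derivative of a convex function is standard in statistical mechanics, and a related variational formula is central in \cite{Chatterjee}.

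Section 2 describes the model and section 3 gives the main inequality. Section 4 applies it to the number of hidden units and to the slope heuristics. Section 5 shows the limits of the results on three examples. The empirical process estimate is proved in the appendix.

\section{The model}
We observe i.i.d.\ copies $(X_i,Y_i)$ of a pair $(X,Y)$ with
\[
Y=f^0(X)+\varepsilon,\qquad \E[\varepsilon\,|\,X]=0,\qquad X\in\mathbb R^d.
\]
The law of the noise is unknown and may depend on $X$. We write $\Vert\cdot\Vert_2$ for the $L_2$ norm under the law of $X$, and $\Vert\cdot\Vert_\infty$ for the supremum norm on its support $\mathcal X$.

A \emph{model} is a set $\F$ of bounded measurable functions which is compact for $\Vert\cdot\Vert_\infty$. It need not contain $f^0$. The main example is the set $\F_k$ of MLP functions
\[
f_\theta(x)=\beta+\sum_{i=1}^ka_i\phi(w_i^Tx+b_i),\qquad\theta\in\Theta_k,
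\]
where $\Theta_k$ is a compact subset of $[-R_k,R_k]^{D_k}$, $R_k\geq1$ and $D_k=k(d+2)+1$. The transfer function is $1$-Lipschitz with $|\phi(0)|\leq1$, as are $\tanh$ and ReLU.

Let $N(u)$ be the least number of closed $\Vert\cdot\Vert_\infty$-balls of radius $u$ that cover $\F$, and let $H(u)=1+\log N(u)$. We assume throughout:
\begin{description}
\item{\bf (A1)} For some $B\geq1$, we have $|f^0|\leq B$, $|f|\leq B$ for all $f\in\F$, and $\E[e^{|\varepsilon|/B}\,|\,X]\leq2$.
\item{\bf (A2)} $J(u):=\int_0^u\sqrt{H(v)}\,dv$ is finite.
\end{description}

\subsection{Estimation, overfitting and prediction error}
Let $\hat f_n$ be any minimizer over $\F$ of
\[
E_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2.
\]
The overfitting and the prediction error are
\[
\Delta_n=E_n(f^0)-E_n(\hat f_n)\quad\mbox{and}\quad L(\hat f_n),\quad\mbox{where }L(f)=\Vert f-f^0\Vert_2^2.
\]
If $f^0\notin\F$, then $\Delta_n$ may be negative. Finally, let
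\[
\kappa(r)=\sup\left\{\Vert f-f'\Vert_\infty:\ f,f'\in\F,\ L(f)\leq r,\ L(f')\leq r\right\},
\]
with $\kappa(r)=0$ if there is no such pair.

\section{A general relation for the MSE}
Let $W$ be the centered Gaussian process on $\F$ with covariance
\[
\E[W(f)W(f')]=4\,\E\left[\varepsilon^2(f-f^0)(X)(f'-f^0)(X)\right].
\]
It has a continuous version by {\bf (A2)}. Define
\[
\Psi(\lambda)=\E\sup_{f\in\F}\left(W(f)-\lambda L(f)\right),\qquad\psi=-\Psi',
\]
using the right derivative. The function $\Psi$ is convex, and $\psi$ is non-increasing with values in $[0,4B^2]$. They depend on the noise only through its conditional variance.

The empirical counterpart of $\Psi$ is
\[
G_n(\lambda)=\sup_{f\in\F}\left(\nu_n(f)-\lambda L(f)\right),\qquad
\nu_n(f)=\sqrt n\left(E_n(f^0)-E_n(f)+L(f)\right).
\]
For $\lambda=\sqrt n$ the supremum is reached at $\hat f_n$. Therefore, for every $\lambda$,
\begin{equation}\label{tangent}
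G_n(\sqrt n)=\sqrt n\,\Delta_n,\qquad G_n(\lambda)\geq G_n(\sqrt n)+(\sqrt n-\lambda)L(\hat f_n).
\end{equation}

Fix an accuracy $0<\delta\leq1/4$, a confidence parameter $z\geq1$ and a resolution $u>0$. Our remainder is
\begin{equation}\label{rho}
\rho=\frac{C_0}{\delta^3}\left(\frac{z+\kappa(r)^{1/3}H(u)}{n}+\frac{z^2J(u)}{\sqrt n}\right),\qquad r=\frac{C_0\,(H(u)+z)}{\delta^4n},
\end{equation}
where $C_0$ depends only on $B$. Note that the usual complexity term $H(u)/n$ is multiplied by $\kappa(r)^{1/3}$. The next estimate is proved in the appendix.

\head{Proposition}
{\it Let $\tau=\delta^2\sqrt n$, $n/4\leq m\leq n$ and $\lambda\geq0$. With probability at least $1-e^{-z}/8$,}
\begin{equation}\label{prop}
\Psi(\lambda+\tau)-\tfrac12\delta\rho\sqrt n\ \leq\ G_m(\lambda)\ \leq\ \Psi(\lambda-\tau)+\tfrac12\delta\rho\sqrt n.
\end{equation}

It follows that one convex function describes both learning curves.

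\head{Theorem 1}
{\it Under {\bf (A1)} and {\bf (A2)}, with probability at least $1-e^{-z}$,}
\begin{gather}
\frac{\Psi((1+\delta^2)\sqrt n)}{\sqrt n}-\rho\ \leq\ \Delta_n\ \leq\ \frac{\Psi((1-\delta^2)\sqrt n)}{\sqrt n}+\rho,\label{train}\\
(1-2\delta)\,\psi((1+\delta)\sqrt n)-\rho\ \leq\ L(\hat f_n)\ \leq\ (1+2\delta)\,\psi((1-2\delta)\sqrt n)+\rho.\label{test}
\end{gather}

\head{Proof}
Use (\ref{prop}) with $m=n$ at $\lambda=\sqrt n$ and $\lambda=(1\pm\delta)\sqrt n$. The first value gives (\ref{train}). By (\ref{tangent}),
\[
G_n(\sqrt n)-G_n((1+\delta)\sqrt n)\leq\delta\sqrt n\,L(\hat f_n)\leq G_n((1-\delta)\sqrt n)-G_n(\sqrt n).
\]
Hence
\[
\frac1\delta\int_{1+\delta^2}^{1+\delta-\delta^2}\psi(c\sqrt n)\,dc-\rho\ \leq\ L(\hat f_n)\ \leq\ \frac1\delta\int_{1-\delta-\delta^2}^{1+\delta^2}\psi(c\sqrt n)\,dc+\rho.
\]
Since $\psi$ is non-increasing, (\ref{test}) follows. $\blacksquare$

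\medskip
The unknown function $\Psi$ can be eliminated by fitting the model a second time, on the first $m$ observations. Put
\[
S_{m,n}=\frac{\sqrt m\,\Delta_m-\sqrt n\,\Delta_n}{\sqrt n-\sqrt m},
\]
so that
\begin{equation}\label{observable}
\frac{\sqrt nE_n(\hat f_n)-\sqrt mE_m(\hat f_m)}{\sqrt n-\sqrt m}=S_{m,n}+\frac{\sqrt nE_n(f^0)-\sqrt mE_m(f^0)}{\sqrt n-\sqrt m}.
\end{equation}
The left side is observable. The last term has mean $\E\varepsilon^2$ and is the same for all models. The precise form of (\ref{law}) is as follows.

\head{Inequality}
{\it Under {\bf (A1)} and {\bf (A2)}, if $n/4\leq m\leq(1-\delta)^2n$, then with probability at least $1-e^{-z}$,}
\begin{equation}\label{main}
(1-2\delta)\,L(\hat f_n)-\rho\ \leq\ S_{m,n}\ \leq\ (1+2\delta)\,L(\hat f_m)+\rho.
\end{equation}

\head{Proof}
Two applications of (\ref{prop}), followed by (\ref{tangent}), give
\begin{align*}
G_m(\sqrt m)+\delta\rho\sqrt n&\geq G_n(\sqrt m+2\tau)\\
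&\geq G_n(\sqrt n)+(\sqrt n-\sqrt m-2\tau)L(\hat f_n).
\end{align*}
In the same way,
\begin{align*}
G_n(\sqrt n)+\delta\rho\sqrt n&\geq G_m(\sqrt n+2\tau)\\
&\geq G_m(\sqrt m)-(\sqrt n-\sqrt m+2\tau)L(\hat f_m).
\end{align*}
Now $G_m(\sqrt m)-G_n(\sqrt n)=(\sqrt n-\sqrt m)S_{m,n}$. Divide by $\sqrt n-\sqrt m$, which is at least $\delta\sqrt n$. $\blacksquare$

\medskip
In particular, up to the remainder and a factor $1+O(\delta)$, refitting on more data does not increase the prediction error. If $\sqrt m=(1-\delta)\sqrt n$, the same instances of (\ref{prop}) also give, as in Theorem 1,
\begin{equation}\label{Supper}
S_{m,n}\leq(1+2\delta)\,\psi((1-2\delta)\sqrt n)+\rho.
\end{equation}

\section{Choice of the number of hidden units}
An index $k$ now refers to the model $\F_k$. We suppose that {\bf (A1)} holds with the same $B$ for all $k$. This can be arranged by truncating the output of the networks, which changes none of the estimates below. Let $\Lambda_k\geq B$ be a common Lipschitz constant of the functions of $\F_k$ on $\mathcal X$. We add one assumption.
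\begin{description}
\item{\bf (A3)} $\mathcal X\subset[-1,1]^d$ and, for some $q\geq0$, we have $P(|X-x|\leq v)\geq v^q/B$ for all $x\in\mathcal X$ and $0<v\leq1$.
\end{description}
For $B$ large, it holds with $q=d$ if $X$ has a density bounded below on the cube.

Let us compute the remainder, with constants depending on $B$ and $q$. If $f,f'\in\F_k$ and $\Vert f-f'\Vert_\infty=t$, then $|f-f'|\geq t/2$ on the part of $\mathcal X$ within distance $t/(4\Lambda_k)\leq1$ of some point of $\mathcal X$. So $\Vert f-f'\Vert_2^2\geq c\,t^{q+2}\Lambda_k^{-q}$, and
\begin{equation}\label{kappa}
\kappa(r)\leq C(\Lambda_k^qr)^{1/(q+2)}.
\end{equation}
Moreover $\Vert f_\theta-f_{\theta'}\Vert_\infty\leq2D_kR_k\max_j|\theta_j-\theta'_j|$, so that
\[
H(u)\leq1+D_k\log(1+4D_kR_k^2/u).
\]
Suppose $D_k,R_k\leq n$ and $z\leq2n$, and take $u=n^{-3}$. Then $H(u)\leq CD_k\log n$ and $J(u)\leq Cn^{-2}$. Using (\ref{kappa}) if $z\leq H(u)$, and $\kappa\leq2B$ otherwise, we get
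\begin{equation}\label{rhomlp}
\rho\leq\frac C{\delta^4}\left(\frac zn+\varrho_k\right),\qquad
\varrho_k=\frac{D_k\log n}n\left(\frac{\Lambda_k^qD_k\log n}n\right)^{1/(3q+6)}.
\end{equation}
Thus $\varrho_k$ is negligible compared with the AIC term $D_k/n$ as soon as $\Lambda_k^qD_k=o(n/\log^{3q+7}n)$.

An important case is that of a fixed $d$ and a fixed bound on the weights:
\begin{equation}\label{ball}
\Theta_k=\Big\{\theta:\ |\beta|+\sum_i|a_i|\leq R,\ |w_{ij}|\leq R,\ |b_i|\leq R\Big\}.
\end{equation}
Then $\Lambda_k$ is bounded. If also $\phi=\tanh$, the networks are holomorphic and uniformly bounded on a fixed complex neighborhood of the cube. Hence $H(u)\leq C\log^{d+1}(2/u)$ for $u\leq1$ and all $k$ (see \cite{KT}). In this case $\varrho_k$ may be replaced by $1/n$ for all widths, with constants that also depend on $R$ and $d$.

\subsection{A penalty computed from two training errors}
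Choose $m<n$ such that $\delta:=1-\sqrt{m/n}\leq1/4$, and define
\begin{equation}\label{criterion}
T_n(k)=E_n(\hat f_{n,k})+a_n(k),\qquad a_n(k)=\frac{E_n(\hat f_{n,k})-E_m(\hat f_{m,k})}{\sqrt{n/m}-1}.
\end{equation}
This is the left side of (\ref{observable}). It uses neither the noise variance nor the number of parameters.

\head{Theorem 2}
{\it Assume {\bf (A1)}, {\bf (A3)}, and $D_k,R_k\leq n$ for $k\leq K$.

(a) There is $C=C(B,q)$ with the following property. Let $1\leq z\leq n$, let $\pi(k)\geq C\delta^{-4}((z+\log K)/n+\varrho_k)$, and let $\hat k$ minimize $T_n(k)+\pi(k)$ over $k\leq K$. With probability at least $1-e^{-z}$,
\[
L(\hat f_{n,\hat k})\leq\min_{k\leq K}\left((1+8\delta)L(\hat f_{m,k})+4\pi(k)\right).
\]
A constant $\pi$ gives the minimizer of $T_n$ itself.

(b) Fix the law of $(X,Y)$ and the models $\F_k$. Let $K=K_n$ be non-decreasing, let $\delta=\delta_n\to0$, and let $\hat k$ minimize $T_n$. Put $L_n^*=\min_{k\leq K_n}L(\hat f_{n,k})$ and suppose that
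\[
s_n:=\delta_n^{-4}\left(\frac{1+\log K_n}n+\max_{k\leq K_n}\varrho_k\right)=o_P(L_n^*).
\]
Then $L(\hat f_{n,\hat k})/L_n^*\to1$ in probability along a deterministic set $I$ of integers of logarithmic density one, that is, $\sum_{n\in I,\,n\leq N}1/n\sim\log N$.}

\head{Proof}
(a) Apply (\ref{main}) and (\ref{rhomlp}) to each model, with $z+\log K$ in place of $z$. By (\ref{observable}), $\hat k$ minimizes $S_{m,n}(k)+\pi(k)$. So, for every $k$,
\[
(1-2\delta)L(\hat f_{n,\hat k})\leq S_{m,n}(\hat k)+\pi(\hat k)\leq(1+2\delta)L(\hat f_{m,k})+2\pi(k).
\]
Divide by $1-2\delta\geq1/2$.

(b) Choose $z_n\to\infty$, $z_n\leq n$, so slowly that $z_ns_n=o_P(L_n^*)$. For $t\geq1$ let
\[
\chi(t)=\frac1t+\min_{k\leq K_{\lfloor t\rfloor}}\psi_k(\sqrt t).
\]
This function is non-increasing, and $1/t\leq\chi(t)\leq1+4B^2$. With probability tending to one, (\ref{test}), (\ref{main}) and (\ref{Supper}) hold for all $k\leq K_n$ with $\rho\leq Cz_ns_n$. Consequently
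\begin{align*}
L(\hat f_{n,\hat k})&\leq(1+o(1))\,\chi((1-2\delta_n)^2n)+o_P(L_n^*),\\
\chi((1+\delta_n)^2n)&\leq(1+o_P(1))\,L_n^*.
\end{align*}
It remains to show that
\[
d_n=\log\chi((1-2\delta_n)^2n)-\log\chi((1+\delta_n)^2n)\geq0
\]
tends to $0$ along a set of logarithmic density one.

Let $v(y)=-\log\chi(e^y)$. It is non-decreasing and $-C\leq v(y)\leq y$. Fix $0<h<1$. For $n$ large and $y\in[\log n,\log(n+1)]$, we have $d_n\leq v(y+h)-v(y-h)$. Therefore
\[
\sum_{4\leq n\leq N}\frac{d_n}n\leq O(1)+2\int_1^{\log(N+1)}(v(y+h)-v(y-h))\,dy\leq O(1)+4h\log N.
\]
As $h$ is arbitrary, each set $\{n:d_n>1/j\}$ has logarithmic density zero. A diagonal argument gives $I$. $\blacksquare$

\subsection{The slope heuristics}
The slope heuristics rests on the identity $L(\hat f_n)\simeq\Delta_n$ for models with negligible bias. It makes the ideal penalty $\Delta_n+L(\hat f_n)$ equal to twice the overfitting. Part (a) below shows that this factor is in general twice the exponent of decay of the overfitting. Part (b) proves the identity for MLPs with a growing number of redundant units.

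\head{Theorem 3}
{\it (a) Let $\F$ be a fixed model satisfying {\bf (A1)} and {\bf (A2)}. Suppose that $\Delta_n/p_n\to1$ in probability, where $p_n>0$ is regularly varying with index $-\alpha$. Suppose also that, for all fixed $\delta$ and $z$, some choice of $u$ gives $\rho=o(p_n)$. Then
\[
L(\hat f_n)/\Delta_n\stackrel{P}{\longrightarrow}2\alpha-1.
\]

(b) Assume {\bf (A1)}, {\bf (A3)}, (\ref{ball}) and $\E[\varepsilon^2\,|\,X]\geq\sigma_0^2>0$. Suppose that $f^0\in\F_{k^0}$, $k^0\geq1$, has a representation with $|\beta|+\sum_i|a_i|<R$, and that the admissible hidden units span an infinite-dimensional subspace of $L_2$. Let $N\to\infty$, with $K/\log\log N\to\infty$ and $\log K/\log N\to0$. Draw $k$ uniformly in $\{2k^0,\dots,K\}$ and $\xi$ uniformly in $[0,1]$, independently of each other and of the data, and put $n=\lfloor N^\xi\rfloor$. Then}
\[
L(\hat f_{n,k})/\Delta_{n,k}\stackrel{P}{\longrightarrow}1.
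\]

\head{Proof}
(a) By (\ref{train}), for each $\delta$,
\[
\limsup_n\frac{\Psi((1+\delta^2)\sqrt n)}{\sqrt n\,p_n}\leq1\leq\liminf_n\frac{\Psi((1-\delta^2)\sqrt n)}{\sqrt n\,p_n}.
\]
Monotonicity of $\Psi$ and regular variation give $\Psi(\lambda)\sim\lambda p_{\lfloor\lambda^2\rfloor}$. So the convex functions $c\mapsto\Psi(c\lambda)/\Psi(\lambda)$ converge to $c^{1-2\alpha}$. Their derivatives converge too:
\[
\lambda\psi(c\lambda)/\Psi(\lambda)\longrightarrow(2\alpha-1)c^{-2\alpha}.
\]
Insert this in (\ref{test}), then let $\delta\to0$ and $z\to\infty$.

(b) Let $U_j(\lambda)=\lambda\Psi_j(\lambda)$ for $\lambda>0$. It is non-decreasing in $j$, and non-negative for $j\geq k^0$. We need three more properties.

First, if $f\in\F_j$ and $0<t\leq1$, then $f^0+t(f-f^0)\in\F_{j+k^0}$. This operation multiplies $W$ by $t$ and $L$ by $t^2$. Taking $t=\lambda/\lambda'$, we get
\begin{equation}\label{star}
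U_j(\lambda)\leq U_{j+k^0}(\lambda')\quad\mbox{for }\lambda\leq\lambda'.
\end{equation}

Second, $\F_{k^0+j}-f^0$ contains a ball around $0$ in a linear space of dimension $j$. On this ball $W$ is a linear form, whose variance at a unit vector is at least $4\sigma_0^2$. Rescaling the ball by $\lambda$ and using monotone convergence gives $\liminf_{\lambda\to\infty}U_{k^0+j}(\lambda)\geq j\sigma_0^2$. So $U_j(\lambda)\to\infty$ when $j$ and $\lambda$ both tend to infinity.

Third, $\E\exp(c\lambda(W(f)-\lambda L(f)))\leq1$ for a small constant $c$. The net of Step 1 of the appendix then gives $\Psi_j(\lambda)\leq CH(u)/\lambda+CJ(u)$. Taking $u=1/N$, we get $U_j(\lambda)\leq CK\log N$ for $j\leq K+k^0$ and $\lambda\leq2\sqrt N$.

Now put $\lambda_0=N^{\xi/2}$ and
\[
\Omega=\log(1+U_{k+k^0}(2\lambda_0))-\log(1+U_{k-k^0}(\lambda_0/2)).
\]
By (\ref{star}), $\Omega\geq0$. The laws of $(k+k^0,2\lambda_0)$ and $(k-k^0,\lambda_0/2)$ are at total variation distance at most $C(1/K+1/\log N)$. Hence
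\[
\E\,\Omega\leq C\left(\frac1K+\frac1{\log N}\right)\log(K\log N)\longrightarrow0.
\]
By (\ref{star}) again, $U_k(\lambda)$ lies between $U_{k-k^0}(\lambda_0/2)$ and $U_{k+k^0}(2\lambda_0)$ for all $\lambda\in[\lambda_0/2,2\lambda_0]$. Also $\sqrt n/\lambda_0\to1$ and $\log K/\log n\to0$ in probability. Thus, outside a set of $(k,\xi)$ of vanishing probability,
\[
U_k(\sqrt n)\to\infty,\qquad n\varrho_k\to0,\qquad\frac{\Psi_k(c\sqrt n)}{\Psi_k(\sqrt n)}\to\frac1c\quad(1/2<c<2).
\]
By convexity, $n\psi_k(c\sqrt n)/U_k(\sqrt n)\to c^{-2}$. Theorem 1 and (\ref{rhomlp}) now show that $n\Delta_{n,k}$ and $nL(\hat f_{n,k})$ are both equivalent to $U_k(\sqrt n)$ in probability. $\blacksquare$

\medskip
The condition on $\rho$ in (a) is mild. Suppose that {\bf (A3)} holds and that $\F$ is a uniformly Lipschitz class with $H(u)\leq Cu^{-p}$ for $u\leq1$, where $0<p<2$. Take $u=n^{-1/(2+p)-c}$ with $c>0$ small. By (\ref{kappa}), for fixed $\delta$ and $z$,
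\begin{equation}\label{nonpar}
\rho=o(n^{-2/(2+p)}).
\end{equation}
So the remainder is negligible compared with the usual rate for such a class.

\section{Three little examples}
In this section $X$ is uniform on $[0,1]$ and independent of the noise.

\subsection{The slope heuristics fails for wide ReLU networks}
Let $f^0=0$ and let $\varepsilon$ be standard Gaussian. Take the ReLU networks (\ref{ball}) with $R=1$, and let $\F$ be the closure of $\cup_k\F_k$. By Carath\'eodory's theorem, a least square estimator in $\F_{n+1}$ is also one in $\F$. We show that, along a subsequence,
\[
P\left(L(\hat f_n)\leq\tfrac23\Delta_n\right)\longrightarrow1.
\]

Each function of $\F$ is a difference of two convex functions which are uniformly bounded and Lipschitz. Hence $H(u)\leq Cu^{-1/2}$ by \cite{Bronshtein}, and $\rho=o(n^{-4/5})$ by (\ref{nonpar}).

Divide $[0,1]$ into $N$ equal intervals and place on each a tent function of height $\pm1/(8N^2)$. All these functions belong to $\F$. Optimizing the signs gives $\Psi(\lambda)\geq cN^{-3/2}-\lambda N^{-4}$, and so $\Psi(\lambda)\geq c'\lambda^{-3/5}$ for $\lambda\geq1$. In particular $\rho=o(\Psi(\sqrt n)/\sqrt n)$. Integrating $(\log\Psi)'$ shows also that $\liminf_{\lambda\to\infty}\lambda\psi(\lambda)/\Psi(\lambda)\leq3/5$.

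Take $\lambda\to\infty$ along a sequence realizing this lower limit, and put $n=\lceil\lambda^2/(1-2\delta)^2\rceil$. Use Theorem 1 and $\Psi(\lambda')\geq\Psi(\lambda)-(\lambda'-\lambda)\psi(\lambda)$. For $\lambda$ large, with probability at least $1-e^{-z}$,
\[
L(\hat f_n)\leq(3/5+C\delta)\Psi(\lambda)/\lambda,\qquad\Delta_n\geq(1-C\delta)\Psi(\lambda)/\lambda.
\]
A small fixed $\delta$ gives the claim, since $z$ is arbitrary.

\subsection{Some control of the supremum norm is needed}
Let $f^0=0$ and let $\varepsilon$ be a random sign. Take $N$ disjoint intervals of length $1/(10n)$, with $N\to\infty$ and $N/n\to0$. Let $\F$ consist of the functions equal to $1$ or $-1$ on each interval and to $0$ elsewhere. Such spikes are limits of networks with unbounded weights. All these functions have the same prediction error $L_0=N/(10n)$.

An interval containing $j$ observations contributes between $-j$ and $j$ to $n\Delta_n$, and exactly $1$ if $j=1$. Take $m=n/4$. The law of large numbers for the counts gives
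\[
\Delta_n\geq(2e^{-1/10}-1-o_P(1))L_0,\qquad\Delta_m\leq(1+o_P(1))L_0.
\]
So $S_{m,n}=\Delta_m-2\Delta_n\leq-0.6\,L_0$ with probability tending to one. Relation (\ref{law}) fails by an amount of order $H/n$, although $H/n\to0$.

\subsection{The smaller sample size is needed}
We show that $\hat f_{m,k}$ cannot be replaced by $\hat f_{n,k}$ in Theorem 2(a). This is so for any selection rule and any leading constant, already for a choice between two finite sets of networks.

Let $\varepsilon$ be standard Gaussian and $N=\lfloor n^{1/12}\rfloor$. Define $a>0$ by $Ne^{-a^2/2}=a\sqrt{2\pi}$, so that $a^2\sim\frac16\log n$. Let $g_1,\dots,g_N$ be tents on $N$ equal intervals, with $n\Vert g_j\Vert_2^2=a^2$. Put
\[
f_s=\sum_js_jg_j,\quad s\in\{-1,1\}^N,\qquad\F_\pm=\Big\{f_s:\prod_js_j=\pm1\Big\}.
\]
These are ReLU networks with $3N$ units, bounded weights and bounded Lipschitz constants. With $q=1$ we have $n\varrho_{3N}\to0$, so the remainder (\ref{rhomlp}) is $O(1/n)$ for fixed $\delta$ and $z$.

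Draw $s$ uniformly and let $f^0=f_s$. Put $A_j=\sum_iY_ig_j(X_i)$ and $v_j=\sum_ig_j(X_i)^2$. By Chebyshev's inequality, $\max_j|v_j-a^2|\leq n^{-1/4}$ with probability tending to one. Given such inputs and $s$, the variables $s_jA_j$ are independent with laws ${\cal N}(v_j,v_j)$. Their densities are
\[
(1+o(1))\,N^{-1}e^{t-t^2/(2v_j)}.
\]
Hence $P(\min_j|A_j|\leq1)\to1-\exp(e^{-1}-e)>0.9$, and the conditional mean of $\sum_je^{-2|A_j|}$ is at most $4/3+o(1)$. For $n$ large, the event
\[
\min_j|A_j|\leq1,\qquad\sum_je^{-2|A_j|}\leq4
\]
therefore has probability at least $1/2$.

The posterior law of $s$ is proportional to $\exp(\sum_js_jA_j)$. One of the two least square estimators has the signs of the $A_j$. The other has the same signs, except at the smallest $|A_j|$. On the event above, both have posterior probability at least $e^{-6}$. They are at distance $2a/\sqrt n$, so any estimator $\tilde f$ is at distance at least $a/\sqrt n$ from one of them. Thus, for $n$ large and some $f^0\in\F_+\cup\F_-$,
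\[
P\left(\min_\pm L(\hat f_{n,\pm})=0\ \mbox{ and }\ L(\tilde f)\geq\frac{\log n}{7n}\right)\geq\frac{e^{-6}}2.
\]

\section{Conclusion}
The training error and the prediction error of least squares are given, up to the errors of Theorem 1, by one convex function and its derivative. Neither Gaussian noise, identifiability, convexity nor a true model is needed. The number of hidden units can therefore be chosen by minimizing
\[
\sqrt n\,E_n(\hat f_{n,k})-\sqrt m\,E_m(\hat f_{m,k}),
\]
which is equivalent to (\ref{criterion}).

The relation also bears on the penalty of order $1/\sqrt n$ favored by the experiments of \cite{R1}. The ideal penalty follows the curve $(\Psi(\lambda)+\lambda\psi(\lambda))/\lambda$ at $\lambda=\sqrt n$. Its numerator is non-increasing by convexity, so $1/\sqrt n$ is the slowest rate at which this curve can decrease.

Our results concern global minimizers of the MSE, and do not cover the local minima that a training algorithm may return. The exponents in the remainder have not been optimized. We do not know whether the exceptional sample sizes of Theorems 2(b) and 3(b) actually occur for the models (\ref{ball}).

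\section*{Appendix}
For a process $A$ and a set $T\subset\F$, write $M_T(A,\lambda)=\sup_{f\in T}(A(f)-\lambda L(f))$. It is non-increasing in $\lambda$. The first lemma pays for the fluctuations of $M_T$ by a shift of $\lambda$.

\head{Lemma 1}
{\it Let $A$ be a continuous centered Gaussian process on a compact set $T\subset\F$. Let $s,t>0$ satisfy $t\,\mathrm{Var}A(f)\leq2sL(f)$ on $T$. Then}
\[
\E e^{tM_T(A,\lambda)}\leq e^{t\,\E M_T(A,\lambda-s)},\qquad\E e^{-tM_T(A,\lambda)}\leq e^{-t\,\E M_T(A,\lambda+s)}.
\]

\head{Proof}
By approximation we may take $T$ finite and $A(f)=v_f^TZ$, with $Z$ a standard Gaussian vector. The dual form \cite{BG} of Talagrand's inequality \cite{Talagrand} states that, for a Lipschitz function $\Phi$,
\[
\E e^{Q\Phi(Z)}\leq e^{\E\Phi(Z)},\qquad Q\Phi(x)=\inf_y\left(\Phi(y)+\tfrac12|x-y|^2\right).
\]
We have $tv_f^T(x-y)-\frac12|x-y|^2\leq\frac12t^2|v_f|^2\leq tsL(f)$ for all $x,y$. So $\Phi=tM_T(A,\lambda-s)$ satisfies $Q\Phi\geq tM_T(A,\lambda)$, and $\Phi=-tM_T(A,\lambda+s)$ satisfies $Q\Phi\geq-tM_T(A,\lambda)$. $\blacksquare$

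\head{Lemma 2}
{\it Let $U_1,\dots,U_m$ be i.i.d.\ centered random vectors indexed by a finite set $T$, with coordinates of variance at most $1$. Let $V_1,\dots,V_m$ be i.i.d.\ centered Gaussian vectors with the same covariance. Put $\gamma=\max_f\E[|U_1(f)|^3e^{3|U_1(f)|}]$. For $|\zeta|\leq1$ and any numbers $c_f$,
\[
\E e^{\zeta\max_f(c_f+\sum_iU_i(f))}\leq e^{|\zeta|(\log|T|+Cm\gamma)}\ \E e^{\zeta\max_f(c_f+\sum_iV_i(f))},
\]
where $C$ is a universal constant.}

\head{Proof}
We have $0\leq\log\sum_fe^{y_f}-\max_fy_f\leq\log|T|$. So it suffices to show that replacing one $V_i$ by $U_i$ multiplies $\E(\sum_fe^{y_f})^\zeta$ by at most $1+C|\zeta|\gamma$, where $y_f$ is $c_f$ plus the sum of the $m$ independent terms. After conditioning on the other terms, this reduces to
\begin{equation}\label{onestep}
\E\langle e^U\rangle^\zeta\leq(1+C|\zeta|\gamma)\,\E\langle e^V\rangle^\zeta,
\end{equation}
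where $\langle\cdot\rangle$ is the mean under an arbitrary fixed probability on $T$.

Let $g(a)=\langle e^{aU}\rangle^\zeta$ for $0\leq a\leq1$. Then
\begin{align*}
|g'''(a)|&\leq13|\zeta|\,\langle e^{aU}\rangle^{\zeta-1}\langle|U|^3e^{aU}\rangle\\
&\leq13|\zeta|\,\langle e^{2|U|}\rangle\langle|U|^3e^{|U|}\rangle\leq13|\zeta|\,\langle|U|^3e^{3|U|}\rangle.
\end{align*}
We used H\"older's inequality, then Jensen's inequality, then the fact that increasing functions of $|U|$ are positively correlated. The same bound holds for $V$, and $\E[|V(f)|^3e^{3|V(f)|}]\leq C(\mathrm{Var}\,U(f))^{3/2}\leq C\gamma$.

The means of $g'(0)$ and $g''(0)$ depend only on the first two moments. Taylor's formula thus gives $|\E\langle e^U\rangle^\zeta-\E\langle e^V\rangle^\zeta|\leq C|\zeta|\gamma$. Finally $0\leq\E\log\langle e^V\rangle\leq1/2$, so $\E\langle e^V\rangle^\zeta\geq e^{-1/2}$. This proves (\ref{onestep}). $\blacksquare$

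\head{Proof of the Proposition}
Constants depend only on $B$, and $W$ is taken independent of the data. Put
\[
H=H(u),\qquad s=\tau/6,\qquad r=\frac{C_1(H+z)}{\delta^4n},\qquad\kappa=\kappa(r)\leq2B,
\]
where $C_1$ is fixed in Step 2. Call an event \emph{likely} if its probability is at least $1-Ce^{-z}$. Let $\omega$ denote any quantity of the form
\[
C\delta^{-2}\left(\frac{z+\kappa^{1/3}H}{\sqrt n}+z^2J(u)\right).
\]
It suffices to show that (\ref{prop}), with error $\omega$, is likely. One then replaces $z$ by $z+\log(8C)$ and takes $C_0$ large in (\ref{rho}).

\medskip\noindent{\it Step 1: a finite net.}
Cover $\F$ by $N(u)$ closed balls of radius $u$, and pick in each a minimizer of $L$ among the functions of $\F$ it contains. This gives a set $\N$ with $|\N|\leq e^H$. Every $f\in\F$ is within $2u$ of some $f'\in\N$ with $L(f')\leq L(f)$.

The square errors of $f$ and $f'$ differ by at most $(2|\varepsilon|+4B)\Vert f-f'\Vert_\infty$. Given the data, the symmetrized version of $\nu_m$ is therefore sub-Gaussian for the distance $\Sigma\Vert\cdot\Vert_\infty$, where $\Sigma^2=m^{-1}\sum_i(2|\varepsilon_i|+4B)^2$. The $L_{2z}$ norm of $\Sigma$ is at most $Cz$. By symmetrization and chaining \cite[Lemma 2.3.1, Theorem 2.2.4]{VW}, the $L_z$ norm of
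\[
\sup_{\Vert f-f'\Vert_\infty\leq2u}|\nu_m(f)-\nu_m(f')|
\]
is at most $Cz^{3/2}J(u)$. For $W$, chaining gives $C\sqrt zJ(u)$. By Markov's inequality it is likely that
\begin{equation}\label{net}
M_\F(A,\lambda')\leq M_\N(A,\lambda')+\omega\quad\mbox{for }A\in\{\nu_m,W\}\mbox{ and all }\lambda'\geq0.
\end{equation}

\medskip\noindent{\it Step 2: localization.}
The terms of $\sqrt m\,\nu_m(f)$ are centered, and their absolute moments of order $j\geq2$ are at most $j!\,C^jL(f)$. By Bernstein's inequality and $s\leq\sqrt m$, for $y\geq1$,
\begin{equation}\label{bernstein}
|\nu_m(f)|\leq C\sqrt{L(f)y}+Cy/\sqrt m\leq\tfrac12sL(f)+Cy/s
\end{equation}
with probability at least $1-2e^{-y}$. The same holds for $W(f)$.

Split $\N$ into $\N_0=\N\cap\{L\leq r\}$ and $\N_1=\N\setminus\N_0$. Take $y=H+z$, and $C_1$ so large that $Cy/s\leq sr/2$. By a union bound it is likely that
\begin{equation}\label{far}
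|\nu_m-W|\leq2sL\quad\mbox{on }\N_1.
\end{equation}

If $\N_0$ is empty, go to Step 4. Otherwise let $f_1$ minimize $L$ on $\N_0$, and put
\[
\mu(f)=\frac2{\sqrt m}\sum_{i=1}^m\varepsilon_i(f-f_1)(X_i),\qquad\tilde W(f)=W(f)-W(f_1).
\]
These two processes have the same covariance. The difference $\nu_m(f_1)+\mu(f)-\nu_m(f)$ is the centered and normalized sum of the variables $(f-f_1)(f+f_1-2f^0)(X_i)$. For $f\in\N_0$ these are bounded by $4B\kappa$ and have variance at most $4\kappa^2L(f)$. By Bernstein's inequality and a union bound, it is likely that this difference is at most $sL(f)+C\kappa(H+z)/s$ in absolute value on $\N_0$.

Apply also (\ref{bernstein}) to $f_1$ with $y=z$, and recall that $L(f_1)\leq L(f)$. We find it likely that
\begin{equation}\label{near}
|\nu_m-\mu|\leq2sL+\omega\quad\mbox{and}\quad|W-\tilde W|\leq sL+\omega\quad\mbox{on }\N_0.
\end{equation}

\medskip\noindent{\it Step 3: Gaussian comparison on $\N_0$.}
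We show that, for each fixed $\lambda'$, it is likely that
\begin{equation}\label{local}
M_{\N_0}(\tilde W,\lambda'+2s)-\omega\leq M_{\N_0}(\mu,\lambda')\leq M_{\N_0}(\tilde W,\lambda'-2s)+\omega.
\end{equation}
This is trivial if $\kappa=0$. Otherwise let
\[
\eta=c_1(\delta^4/\kappa)^{1/3},\qquad U_i(f)=2\eta\,\varepsilon_i(f-f_1)(X_i).
\]
Since $\eta\kappa\leq c_1(2B)^{2/3}$, a small $c_1$ ensures that $3|U_i(f)|\leq|\varepsilon_i|/(2B)$ and $\mathrm{Var}\,U_i(f)\leq1$. By {\bf (A1)} and $\Vert f-f_1\Vert_2^2\leq4r$, the quantity $\gamma$ of Lemma 2 is then at most $C\eta^3\kappa r$.

Next let $t=c_2s$. The variances of $W(f)$ and $\tilde W(f)$ are at most $CL(f)$, so Lemma 1 applies to both processes if $c_2$ is small. As $\eta\geq c\,\delta^{4/3}$, we can also ensure that $t\leq\eta\sqrt m$. Apply Lemma 2 with $\zeta=\pm t/(\eta\sqrt m)$ and $c_f=-\eta\sqrt m\,\lambda'L(f)$. This gives
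\[
\E e^{\pm tM_{\N_0}(\mu,\lambda')}\leq e^{t\omega}\,\E e^{\pm tM_{\N_0}(\tilde W,\lambda')},
\]
because
\[
\frac{H+Cm\eta^3\kappa r}{\eta\sqrt m}\leq\frac{C\kappa^{1/3}(H+z)}{\delta^{4/3}\sqrt n}\leq\omega.
\]

Write $\Psi_0(\lambda')=\E M_{\N_0}(\tilde W,\lambda')$. By Lemma 1, Markov's inequality and $z/t\leq\omega$, it is likely that
\[
\Psi_0(\lambda'+s)-\omega\leq M_{\N_0}(A,\lambda')\leq\Psi_0(\lambda'-s)+\omega
\]
for $A=\mu$ and for $A=\tilde W$. Using this for $\mu$ at $\lambda'$ and for $\tilde W$ at $\lambda'\pm2s$ proves (\ref{local}).

\medskip\noindent{\it Step 4: conclusion.}
Combine (\ref{far}), (\ref{near}), and (\ref{local}) at $\lambda'=\lambda\pm2s$. It is likely that
\[
M_\N(W,\lambda+5s)-\omega\leq M_\N(\nu_m,\lambda)\leq M_\N(W,\lambda-5s)+\omega.
\]
By (\ref{net}) and $\N\subset\F$, the same holds with $\F$ in place of $\N$. Finally, Lemma 1 for $W$ on $\F$ and Markov's inequality make it likely that
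\[
M_\F(W,\lambda+5s)\geq\Psi(\lambda+6s)-\omega,\qquad M_\F(W,\lambda-5s)\leq\Psi(\lambda-6s)+\omega.
\]
Since $6s=\tau$ and $M_\F(\nu_m,\lambda)=G_m(\lambda)$, the proof is complete. $\blacksquare$

\end{document}
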